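# Nearly Tight Bounds for Optimal Circular Clustering at Every Cut

Claude

*Autonomous unpublished manuscript*

**Abstract**—A circle of $N$ points can be cut open in $N$ ways, and each cut yields a frame with its own optimal $K$-clustering. The FOCC algorithm of Debnath and Song solves all frames in $O(KN\log^2N)$ time. We determine how far this can be improved in two settings. First, suppose that an algorithm sees the data only through cluster costs that obey the quadrangle inequality, as FOCC does. For $2\le K\le N/2$, we prove that it needs $\Omega(N\min\{K,N/K\})$ cost evaluations to solve all frames, even with randomization. We match this within a logarithmic factor, and within a constant factor for $\sqrt N\le K\le N/\log N$. Our algorithm takes $O(N^{3/2}\sqrt{\log N})$ time for every $K$. Second, we ask how many distinct clusters the $N$ optimal clusterings must contain under the ordinary sum of squared distances. At most $4N^{4/3}$ are ever needed. For infinitely many $N$, an explicit set of distinct integer sites, with $K=\Theta(N^{1/3})$, needs at least $N^{4/3}/21$. No result relies on a hardness conjecture.

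**Index Terms**—Circular Clustering, Framed Clustering, Quadrangle Inequality, Query Complexity, Crossing Lemma, Round Genome.

## 1 Introduction

Marks on the circular DNA of bacteria and organelles are often summarized by grouping their positions into $K$ arcs. As a circle has no first point, $N$ marks can be laid out on a line in $N$ ways, called frames. Debnath and Song [1] showed that optimal cluster borders move monotonically as the frame advances. Their fast optimal circular clustering (FOCC) algorithm uses this property to solve every frame in $O(KN\log^2N)$ total time, and then reports the best frame.

The other $N-1$ optima are also informative. The excess cost of a frame is the price of forcing a border at its cut, so it measures how well the data support a border there. We call the computation of all $N$ optima the *all-cuts problem*.

If only the best frame is wanted, the factor $K$ can be removed: $O(N\log N)$ time suffices [2], [3]. One might hope for the same with all frames, because neighboring frames differ in one point and should share most of their clusters. We show that this hope fails, and by how much. Our contributions are the following.

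- **A query lower bound.** For general costs obeying the quadrangle inequality and $2\le K\le N/2$, the all-cuts problem needs $\Omega(N\min\{K,N/K\})$ cost evaluations (Theorem 2). For non-periodic costs on a line, the same bound holds for finding only the cost of the best frame (Corollary 1). Thus, for $K\le\sqrt N$, the framed clustering routine of [1] is optimal up to logarithmic factors among algorithms that use only this inequality.
- **A nearly matching algorithm.** All cuts can be solved in $O(N\min\{K\log(2N/K),\,N/K+\log N\})$ time (Theorem 1). The worst case over $K$ falls from quadratic to $O(N^{3/2}\sqrt{\log N})$.
- **A sharp limit on sharing between frames.** Optimal clusterings of all frames can always be chosen to use at most $4N^{4/3}$ distinct clusters (Theorem 3). For ordinary, unweighted $K$-means, an explicit family with $K\le N^{1/3}/4$ needs $KN/5$ of them (Theorem 4), so the exponent $4/3$ is exact.

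The query bound does not cover algorithms that exploit the coordinates directly. The last contribution concerns actual point sets.

Section 2 reviews earlier work. Section 3 gives the algorithm, and Section 4 proves the lower bounds and the cluster counts. Section 5 discusses their scope, and Section 6 concludes.

## 2 Related Work

Clustering one frame is a shortest $K$-link path problem whose weights obey the quadrangle inequality [4], [5]. Dynamic programming with the SMAWK matrix search [3] solves it in $O(KN)$ time. Faster algorithms for large $K$ [6], [7] culminated in the $O(N\log N)$ algorithm of Chi and Lian [2].

The circular problem has the structure of finding an extremal $K$-gon in a convex polygon. Boyce et al. [8] proved that rooted and global optima interlace, and used bisection over the roots. Aggarwal et al. [3] accelerated this method with SMAWK. These works seek one optimal polygon. For all cuts, the best earlier bound we know is that of FOCC with SMAWK in its inner loop, $O(KN\log N)$. We know of no earlier superlinear lower bound, and no earlier count of the distinct clusters. In graphical models, the analogues of our $N$ optima are called min-marginals [9].

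Section 3 assembles known tools: Lemmas 1 and 2 and the procedure Bisect are versions of arguments in [1], [3], [8]. The main new results are in Section 4. Theorem 3 follows Székely's derivation [10] of the Szemerédi–Trotter theorem [11] from the crossing lemma [12], with the standard sampling proof of that lemma. Nested arcs replace crossing edges, as in queue layouts [13]. Translates of a parabola are a familiar extremal configuration for incidences, and incidence configurations have been used to force many edges into shortest paths [14]. Theorem 4 makes such translates arise as optimal $K$-means borders.

## 3 Methods

### 3.1 Notation

Assume $2\le K\le N$. Unroll the sorted data into a nondecreasing sequence $(x_p)_{p\in\mathbb Z}$ with $x_{p+N}=x_p+L$, where $L$ is the circumference. *Cut* $i$ lies between $x_i$ and $x_{i+1}$. For $i<j$, the *cluster* $(i,j)$ consists of $x_{i+1},\dots,x_j$. Its cost $w(i,j)$ is the sum of squared distances (SSQ) to its mean, which prefix sums give in constant time. This cost satisfies

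$$w(i+N,j+N)=w(i,j) \tag{1}$$

and the quadrangle inequality [4], [5]

$$w(i,j')+w(i',j)\le w(i,j)+w(i',j')\qquad(i<i'<j'<j). \tag{2}$$

Any real function satisfying (1) and (2) is called a *Monge cost*. FOCC reads only cluster costs, and the monotonicity it relies on follows from (2). We charge unit time for a cost evaluation, an arithmetic operation or a comparison. Logarithms are binary.

We use the following terms.

- Two clusters $(i,j)$ and $(i',j')$ with $i<i'<j'<j$ are *nested*.
- A *tour* is a strictly increasing integer sequence $b=(b_k)_{k\in\mathbb Z}$ with $b_{k+K}=b_k+N$. It describes a $K$-clustering of the circle with *borders* $b_k$. Its cost is $w(b)=\sum_{k=1}^Kw(b_{k-1},b_k)$.
- The shift $b^+$ is given by $b^+_k=b_{k+1}$. The tours $b\wedge b'$ and $b\vee b'$ are the termwise minimum and maximum.
- $g(f)$ is the least cost of a tour with a border at $f$. This is the optimal cost of the frame $x_{f+1},\dots,x_{f+N}$. A tour with border $f$ and cost $g(f)$ is *optimal at $f$*. A tour of cost $\min_fg(f)$ is *globally optimal*.
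- The *layers* of a tour $c$ are the integer intervals $V_k=[c_k,c_{k+1}]$. Any $K$ consecutive layers have total size $N+K$. A *$c$-tour* is a tour $b$ with $b_k\in V_k$ for all $k$.

The all-cuts problem asks for $g(0),\dots,g(N-1)$.

### 3.2 The all-cuts algorithm

We use two published results. SMAWK finds all row minima, or all column minima, of a $p\times q$ Monge matrix in $O(p+q)$ time [3]. A shortest $K$-link path from $0$ to $N$ under (2) can be found deterministically in $O(N\log(K+1))$ time [2, Theorem 1.2].

Fix a tour $c$. A *pass* computes shortest paths from one cut through prescribed subintervals of successive layers, forward or backward. The costs between $V_k$ and $V_{k+1}$ form a Monge matrix, except for the illegal corner pair $(c_{k+1},c_{k+1})$. We give that pair a symbolic weight larger than any sum of costs. The corner occurs only on the right side of (2), so the matrix is then Monge. By SMAWK, a pass takes time linear in the total size of its subintervals.

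**Bisect$(c,t)$** finds, for every $v\in V_t$, a cheapest $c$-tour with $b_t=v$. It is recursive. A call holds an interval of roots and two $c$-tours $\ell\le u$, initially $V_t$, $c$ and $c^+$. For the median root $v$, one pass finds the cheapest tour $b$ with $b_t=v$ and $\ell\le b\le u$. The smaller roots are then handled with the brackets $\ell,b$, and the larger roots with $b,u$.

**Sweep$(c)$** does the same for all layers at once. Reindex so that $V_0$ is a smallest layer. For each $s\in V_0$, run a forward pass from $s$ and a backward pass from $s+N$. These give the layered distances $d(s,v)$ and $d(v,s+N)$. The answer is $d(s,s+N)$ for $s\in V_0$, and $\min_s\{d(s,v)+d(v,s+N)\}$ for $v\in V_t$ with $0<t<K$.

**Algorithm 1** All-Cuts$(w,N,K)$

```
1: a ← a tour optimal at cut 0, by the algorithm of [2]
2: c ← the cheapest tour found by Bisect on a smallest layer of a
3: if K log(2N/K) ≤ N/K + log N then
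4:     run Bisect(c, t) for t = 0, ..., K−1
5: else
6:     run Sweep(c)
7: return the cost found for each cut
```

### 3.3 Correctness

Let $\mathcal F$ be either the set of all tours or the set of all $c$-tours. Both are closed under $\wedge$ and $\vee$. Call $b\in\mathcal F$ *$t$-best* if no member of $\mathcal F$ with the same $t$-th border is cheaper.

**Lemma 1** (Uncrossing). *If $b$ and $b'$ are $t$-best, then so are $b\wedge b'$ and $b\vee b'$.*

*Proof.* Compare the $k$-th clusters of $b$ and $b'$. If they are not nested, then $b\wedge b'$ and $b\vee b'$ use the same two clusters. If they are nested, (2) applies. Hence $w(b\wedge b')+w(b\vee b')\le w(b)+w(b')$. One new tour has $t$-th border $b_t$ and costs at least $w(b)$. The other has $t$-th border $b'_t$ and costs at least $w(b')$. So equality holds for both. ∎

**Lemma 2** (Interlacing).

*(a) If $c$ is globally optimal and $f\in V_t$, then some $c$-tour $b$ with $b_t=f$ is optimal at $f$.*

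*(b) If $a$ is optimal at $a_0$, then some $a$-tour is globally optimal.*

*Proof.* Let $\mathcal F$ be the set of all tours. A globally optimal tour is $t$-best for every $t$.

(a) Take $b$ optimal at $f$, indexed so that $b_t=f$. By Lemma 1, $(b\vee c)\wedge c^+$ is $t$-best. It is a $c$-tour, and its $t$-th border is $f$.

(b) Index a globally optimal tour $c$ so that $c_{-1}\le a_0\le c_0$. The tour $c'=c\vee a$ is $0$-best and has $c'_0=c_0$, so it is globally optimal. Also $c'_{-1}\le a_0=a^+_{-1}$, and $a^+$ is $(-1)$-best. Thus $c'\wedge a^+$ is $(-1)$-best with border $c'_{-1}$, so it too is globally optimal. It lies between $a$ and $a^+$. ∎

Bisect is correct by induction. If $b$ is a cheapest $c$-tour with $b_t=v$, then so is $(b\vee\ell)\wedge u$. This follows from Lemma 1 for a bracket found earlier, while an initial bracket $c$ or $c^+$ leaves $b$ unchanged. Sweep is correct because every $c$-tour visits $V_0$. By Lemma 2(b), line 2 of Algorithm 1 finds a globally optimal tour. By Lemma 2(a), the returned costs are the values $g(f)$.

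### 3.4 Runtime

**Theorem 1.** *For every Monge cost, Algorithm 1 solves the all-cuts problem in time*
$$O\big(N\min\{K\log(2N/K),\ N/K+\log N\}\big),$$
*which is $O(N^{3/2}\sqrt{\log N})$ for every $K$. Afterwards, an optimal clustering of any frame can be listed in $O(K)$ time.*

*Proof.* One call in Bisect takes $O(K+\sum_{k=1}^K(u_k-\ell_k))$ time. Over the calls at one recursion depth, these sums total at most $N$. So Bisect takes $O(N\log|V_t|+K|V_t|)$ time.

A smallest layer has at most $2N/K$ cuts. Lines 1 and 2 therefore take $O(N\log(K+1)+N\log(2N/K))$ time, which is within both bounds. Line 4 takes $O(KN\log(2N/K))$ time by concavity of the logarithm. Line 6 makes at most $4N/K$ passes of $O(N)$ time each. Stored tours or predecessor pointers give the clusterings.

For the uniform bound, use the first term when $K\le\sqrt{N/\log N}$ and the second term otherwise. ∎

For SSQ on unsorted data, sorting adds $O(N\log N)$ time.

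## 4 Results

### 4.1 A lower bound on cost evaluations

We first show that costs may be prescribed between consecutive blocks of cuts. Partition $\mathbb Z$ into consecutive nonempty intervals $U_t$, called *blocks*, with $U_{t+K}=U_t+N$. Call a tour *regular* if its consecutive borders lie in consecutive blocks.

**Lemma 3** (Extension). *Let $W$ be defined on every $U_t\times U_{t+1}$. Suppose that it is periodic, that it is a Monge matrix on each such product, and that $|W|\le B$ with $B>0$. Then $W$ extends to a Monge cost $w$ under which every tour optimal at some cut is regular. Each value of $w$ is determined by $B$ and at most two values of $W$, at known positions.*

*Proof.* Let $\lambda(i)$ be the index of the block containing $i$, and let $[i]_t$ be the element of $U_t$ nearest to $i$. Put $P=4KB$. For all integers $i,j$, define $w(i,j)=W(i,j)$ if $\lambda(j)=\lambda(i)+1$, and otherwise

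$$w(i,j)=W\big(i,[j]_{\lambda(i)+1}\big)+W\big([i]_{\lambda(j)-1},j\big)+P\,\big(\lambda(j)-\lambda(i)-1\big)^2 .$$

Periodicity is clear. For (2), it suffices to show that
$$\Delta=w(i,j)+w(i+1,j+1)-w(i,j+1)-w(i+1,j)\le0\quad\text{for all }i,j.$$

Suppose that $i$ and $i+1$ lie in the same block $U_t$. For every $j$,
$$w(i+1,j)-w(i,j)=W(i+1,[j]_{t+1})-W(i,[j]_{t+1}).$$
The right side is nonincreasing in $j$, so $\Delta\le0$. The case where $j$ and $j+1$ share a block is symmetric. In the remaining case, the squared terms contribute $-2P$ to $\Delta$, and the other terms contribute at most $8B$. Again $\Delta\le0$.

Every cut lies on a regular tour, which costs at most $KB$. Any other tour costs at least $P-2KB>KB$. ∎

The hard instance has one wide block and many narrow ones. Forcing a border high in a narrow block pulls the tour into the shape of a tent. As the peak of the tent moves, the two borders next to the wide block move in opposite directions. The quadrangle inequality then says nothing about the best border in the wide block, so it must be searched afresh for each peak.

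**Theorem 2.** *Let $2\le K\le N/2$. Any randomized algorithm that solves the all-cuts problem for every Monge cost, with probability at least $2/3$, makes at least*
$$\tfrac1{48}\,N\min\{K,\,N/K\}$$
*evaluations of $w$ in the worst case. This holds even if the costs of clusters of at most $N$ points are integers polynomially bounded in $N$.*

*Proof.* Put
$$r=\min\{K-1,\lfloor N/(2K)\rfloor\},\qquad q=r-1,\qquad M=N-(K-1)r.$$
Then $r\ge\frac14\min\{K,N/K\}$, $0\le q\le K-2$ and $M\ge N/2$.

Split the cuts $0,\dots,N-1$ into blocks $U_0,\dots,U_{K-1}$. Each of $U_0,\dots,U_{K-2}$ has $r$ cuts, labeled in order by *heights* $0,\dots,q$. The last block has $M$ cuts, labeled $z=1,\dots,M$.

Let $Z(h,z)$ be an unknown $r\times M$ matrix of bits. Set $G=4N^2$ and $H=4N^3$. Let $\rho_t=1$ for $t<q$ and $\rho_t=0$ otherwise. Define the costs from $U_t$ to $U_{t+1}$ by

$$\begin{aligned}
W_t(h,h')&=Gh+H\max\{0,\,|h-h'|-\rho_t\}\qquad(0\le t\le K-3),\\
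W_{K-2}(h,z)&=Gh-2hz-Z(h,z),\\
W_{K-1}(z,h)&=2z(q-h).
\end{aligned}$$

These matrices are Monge. The first is a function of $h$ plus a convex function of $h-h'$. In the second, the term $-2hz$ contributes $-2$ to each $\Delta$, while $Z$ contributes at most $2$. In the third, $\Delta=-2$. Apply Lemma 3 with $B=6N^4$. Each evaluation of $w$ reads at most two bits of $Z$.

A regular tour with heights $h_0,\dots,h_{K-2}$ and last label $z$ costs

$$G\sum_{t=0}^{K-2}h_t+H\sum_{t=0}^{K-3}\max\{0,|h_t-h_{t+1}|-\rho_t\}+\Big[2z(q-h_0-h_{K-2})-Z(h_{K-2},z)\Big]. \tag{3}$$

The bracket has absolute value at most $2N^2$.

For $0\le i\le q$, let $f_i$ be the cut of height $q$ in $U_i$. Define the tent
$$\tau_t=q-|\min\{t,q\}-i|,\qquad S_i=\sum_{t=0}^{K-2}\tau_t\le N/2 .$$
It passes through $f_i$ and makes the second sum in (3) vanish. Also $\tau_0=q-i$ and $\tau_{K-2}=i$, so $\tau_0+\tau_{K-2}=q$. With these heights, (3) equals $GS_i-Z(i,z)$.

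Consider any other heights with $h_i=q$. If the second sum in (3) is positive, the cost is at least $H-2N^2>GS_i$. If it vanishes, then $h_t\ge\tau_t$ for all $t$, with strict inequality for some $t$. The cost is then at least $G(S_i+1)-2N^2>GS_i$. Therefore

$$g(f_i)=GS_i-\max_zZ(i,z). \tag{4}$$

The output thus reveals whether $Z$ is zero. Suppose that the algorithm makes at most $T$ evaluations. When $Z=0$, some bit is read with probability at most $2T/(rM)$. The algorithm must distinguish $Z=0$ from the matrix in which only that bit is set, so this probability is at least $1/3$. Hence $T\ge rM/6\ge N\min\{K,N/K\}/48$. ∎

Theorems 1 and 2 agree within a factor $O(\log N)$ for all $2\le K\le N/2$. For $\sqrt N\le K\le N/\log N$, they show that the complexity is exactly $\Theta(N^2/K)$.

**Corollary 1** (Framed clustering). *Let $2\le K\le N/2$. Consider $2N-1$ points on a line, with a cost that satisfies (2) but need not be periodic. Computing the least $K$-clustering cost over the $N$ frames of $N$ consecutive points needs as many evaluations as in Theorem 2.*

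*Proof.* Restrict the cost above to the cuts $0,\dots,2N-1$, and add $\pi(j)-\pi(i)$ to $w(i,j)$. This preserves (2). Let $\pi$ vanish on $0,\dots,N-1$. Set $\pi(N+f_i)=-GS_i$, and set $\pi(N+f)=P$ for every other $f$ in $[0,N-1]$.

Frame $f$ now has optimal cost $g(f)+\pi(N+f)$. This is positive unless $f$ is some $f_i$. By (4), the best frame costs $0$ if $Z=0$ and $-1$ otherwise. ∎

### 4.2 How many distinct clusters can be needed

Identify clusters that differ by a translation by a multiple of $N$. Choose one tour optimal at each of the $N$ cuts, and count the distinct clusters that they use. Let $D(w)$ be the least count over all such choices.

**Lemma 4.** *Let $E$ be a set of clusters, each with fewer than $N$ points. If $|E|\ge4N$, then at least $|E|^3/(32N^2)$ pairs in $E$ have nested representatives.*

*Proof.* First consider any $e$ clusters whose endpoints lie among $v$ cuts of the circle. Renumber these cuts and their translates consecutively, so that the period becomes $v$. For a cluster $(i,j)$, the sum $i+j$ is well defined modulo $2v$. Two distinct clusters in the same residue class have representatives with equal sums, and these are nested. A class of size $m$ gives at least $m-1$ pairs, so there are at least $e-2v$ nested pairs.

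Now let $X$ be the number of nested pairs in $E$. Keep each of the $N$ cuts independently with probability $p=4N/|E|$, and keep a cluster if both of its endpoints are kept. A cluster has two distinct endpoints modulo $N$, and a nested pair has four. Taking expectations gives $p^4X\ge p^2|E|-2pN$, which is the claim. ∎

**Theorem 3.** *For every Monge cost, and in particular for SSQ on any $N$ circular points,*
$$D(w)\le\min\{KN,\ 4N^{4/3},\ 8N^2/K\}.$$

*Proof.* The first bound is trivial. For the third, Sweep makes at most $4N/K$ passes, and each stores at most $N+K\le2N$ clusters. All tours that it returns are made of stored clusters.

For the second bound, add $\eta(j-i)^2$ to $w(i,j)$. For sufficiently small $\eta>0$, a tour optimal at a cut under the new cost is optimal there under the old cost. So we may assume that (2) is strict. Fix a globally optimal tour $c$. By Lemma 2(a), choose an optimal $c$-tour at each of the $N$ cuts. Let $E$ be the set of their clusters. Each has fewer than $N$ points, since $K\ge2$.

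Suppose that two chosen tours $b,b'$ satisfy $b_k<b'_l<b'_{l+1}<b_{k+1}$. Then
$$c_k\le b_k<b'_l\le c_{l+1}\le b'_{l+1}<b_{k+1}\le c_{k+2},$$
which forces $l=k$. Say that $b$ and $b'$ *switch at step $k$* if $(b_k,b_{k+1})$ and $(b'_k,b'_{k+1})$ are nested, in either order. Every nested pair in $E$ comes from a switch between two different chosen tours.

We claim that two chosen tours switch at no more than two steps modulo $K$. Let $b$ be optimal at $b_t$ and $b'$ at $b'_{t'}$. The indices $t$ and $t'$ divide the cycle of $K$ steps into at most two arcs. If there were three switches, two would lie in the same arc. These are steps $k<l$ such that none of $k+1,\dots,l$ is congruent to $t$ or $t'$ modulo $K$.

Exchange the borders with indices $k+1,\dots,l$, and their periodic copies, between $b$ and $b'$. Because the clusters at steps $k$ and $l$ are nested, both results are tours. They retain the borders $b_t$ and $b'_{t'}$, respectively. Strictness of (2) makes their total cost smaller than $w(b)+w(b')$. This contradicts optimality and proves the claim.

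Hence $E$ has at most $2\binom N2<N^2$ nested pairs. By Lemma 4, either $|E|<4N$ or $|E|^3<32N^4$. In both cases $|E|\le4N^{4/3}$. ∎

### 4.3 A round genome that attains the bound

The example is a lattice with $K$ displaced points. Let $n\ge64K^2$ be odd, and let $N=nK$. On a circle of circumference $N$, place a point at every integer. Then move each multiple of $n$ forward by $n/2$. After doubling all coordinates, the points are $N$ distinct sites of a round genome of length $2N$.

Index the sorted points so that
$$x_p=\begin{cases}p+1&\text{if } p\bmod n<(n-1)/2,\\ p+\tfrac12&\text{if } p\bmod n=(n-1)/2,\\ p&\text{otherwise.}\end{cases}$$
Call a cut $f$ *central* if $5n/8<f\bmod n<7n/8$. At least $K(n/4-1)\ge N/5$ of the $N$ cuts are central.

**Theorem 4.** *For these data under SSQ, the frame at each central cut $f$ has a unique optimal clustering, with borders*
$$b_k=f+kn+k(K-k),\qquad 0\le k\le K. \tag{5}$$
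*No two of these frames share a cluster, so $D(w)\ge KN/5$. For $n=64K^2+1$, this gives $D(w)\ge N^{4/3}/21$.*

*Proof.* Fix a central cut $f$. Describe a tour with $b_0=f$ by its cluster sizes $s_k=n+\delta_k$, where $\sum_{k=1}^K\delta_k=0$.

*Step 1: an optimal tour has nearly equal cluster sizes.* Write $x_p=p+\varepsilon_p$ with $0\le\varepsilon_p\le1$. A cluster of $s$ points, with mean index $\bar p$ and mean perturbation $\bar\varepsilon$, costs
$$\frac{s^3-s}{12}+2\sum_p(p-\bar p)\varepsilon_p+\sum_p(\varepsilon_p-\bar\varepsilon)^2 .$$
The positive values of $p-\bar p$ sum to at most $s^2/8$, so the middle term has absolute value at most $s^2/4$. The last term lies in $[0,s/4]$. Comparing an optimal tour with the tour whose sizes all equal $n$ gives
$$\sum_k\Big(\frac{s_k^3}{12}-\frac{s_k^2}4\Big)\le K\Big(\frac{n^3}{12}+\frac{n^2}4+\frac n4\Big).$$

We have $\sum s_k^3=Kn^3+\sum\delta_k^2(3n+\delta_k)$ and $\sum s_k^2=Kn^2+\sum\delta_k^2$. Since $3n+\delta_k\ge2n+1$, it follows that
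$$\frac{n-1}{6}\sum_k\delta_k^2\le\frac{Kn^2}2+\frac{Kn}4,\qquad\text{so}\qquad\sum_k\delta_k^2\le4Kn .$$
By the Cauchy–Schwarz inequality,
$$\sum_k|\delta_k|\le2K\sqrt n\le n/4. \tag{6}$$

Put $d_k=K+1-2k$. The tour (5) has $\delta_k=d_k$, and it also satisfies (6). It remains to compare the tours that satisfy (6).

*Step 2: an exact cost formula.* As the $\delta_k$ sum to zero, (6) bounds each $|\delta_k|$ and each $|\delta_1+\dots+\delta_k|$ by $n/8$. So $b_k$ is within $n/8$ of $f+kn$, and it lies strictly inside the second half of the same period of length $n$. No displaced point has moved across such a cut.

Cluster $k$ therefore consists of the integers in $(b_{k-1},b_k]$, with exactly one of them moved by $n/2$. That integer, $p_k$, depends only on $f$ and $k$. The cost of the cluster is exactly
$$\frac{s_k^3-s_k}{12}+n\Big(p_k-\frac{b_{k-1}+b_k+1}2\Big)+\frac{n^2}4\Big(1-\frac1{s_k}\Big).$$

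Write $\simeq$ for equality up to terms that do not depend on the $\delta_k$. Using $\sum\delta_k=0$, we have
$$\begin{aligned}
\sum_k(b_{k-1}+b_k)&\simeq\sum_k(2K-2k+1)\delta_k=\sum_kd_k\delta_k,\\
\sum_ks_k^3&\simeq\sum_k(3n\delta_k^2+\delta_k^3),\\
\sum_k\frac{n^2}{s_k}&\simeq\sum_k\frac{\delta_k^2}{n+\delta_k}.
\end{aligned}$$
Hence $w(b)\simeq\sum_k\varphi_k(\delta_k)$, where
$$\varphi_k(\delta)=\frac n4(\delta-d_k)^2+\frac{\delta^3}{12}-\frac{\delta^2}{4(n+\delta)} .$$

*Step 3: each term is minimized only at $d_k$.* Let $\delta\ne d_k$ be an integer with $|\delta|\le n/8$, and put $e=\delta-d_k$. Then $1\le|e|\le n/8+K$ and $|d_k|<K$. Since $n\ge64K^2$,
$$|\delta^3-d_k^3|=|3d_k^2e+3d_ke^2+e^3|\le e^2(3K^2+3K+|e|)\le\frac{e^2n}{4}$$
and
$$\frac{\delta^2}{4(n+\delta)}\le\frac{2K^2+2e^2}{3n}\le e^2 .$$
Therefore
$$\varphi_k(\delta)-\varphi_k(d_k)\ge e^2\Big(\frac n4-\frac n{48}-1\Big)>0 .$$
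So (5) is the unique optimal clustering of the frame.

*Step 4: counting.* The $k$-th cluster in (5) has $n+K+1-2k$ points, so its size determines $k$. Its left border then determines $f$ modulo $N$. The clusters of the central frames are thus all distinct, and there are at least $KN/5$ of them. For $n=64K^2+1$ we have $N\le65K^3$, which gives $KN/5\ge N^{4/3}/21$. ∎

## 5 Discussion

Theorem 4 limits what any reuse of work between frames can achieve on ordinary data. Suppose that a method evaluates the SSQ of each cluster in the optimal clustering of each frame, as FOCC and repeated dynamic programming both do. On this example it needs $KN/5$ distinct evaluations, however it caches them. Theorem 3 shows that counting clusters in this way can never give a bound above $4N^{4/3}$.

Theorem 2 reaches $N^{3/2}$ because an algorithm must also rule out clusters that it does not use. That theorem concerns general Monge costs. No such query bound can hold for SSQ itself, since $N$ coordinates determine all costs. An algorithm that polynomially beats Theorem 1 for SSQ must therefore use more than the quadrangle inequality. We do not exclude such an algorithm.

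Two smaller gaps also remain. For $K<\sqrt N$ and for $K>N/\log N$, Theorems 1 and 2 differ by up to a logarithmic factor. Theorem 4 shows that Theorem 3 is tight for $K\le N^{1/3}/4$ when $N/K$ is an odd integer, and hence for the maximum over $K$ along infinitely many $N$. We do not know whether it is tight at each larger $K$.

## 6 Conclusions

For costs known only to obey the quadrangle inequality, solving every cut of a circle takes $N\min\{K,N/K\}$ time, up to a logarithmic factor. In this model FOCC is nearly optimal for all cuts when $K\le\sqrt N$, and it can be improved by a factor of about $K^2/N$ for larger $K$. Under ordinary $K$-means, the optimal clusterings of all frames need $\Theta(N^{4/3})$ distinct clusters in the worst case.
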